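# A DESCENT PRP METHOD WITH NEARLY OPTIMAL COMPLEXITY FOR NONCONVEX FUNCTIONS WITH LIPSCHITZ GRADIENT AND HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short steps give the Polak–Ribière–Polyak (PRP) method the sufficient descent property, but they limit it to the complexity $O(\epsilon^{-2})$. We show that this limit can be removed by changing only the steplengths. The objective may be nonconvex. We assume that it is bounded below and that its gradient and Hessian are Lipschitz continuous with known constants. For a given tolerance $\epsilon$, the new rule finds an iterate with gradient norm below $\epsilon$ in $O(\epsilon^{-7/4}\log^6(1/\epsilon))$ iterations. By known lower bounds, this is optimal among first-order methods up to the logarithmic factor. Each iteration uses one gradient and no function value, satisfies the Armijo condition, and moves within a prescribed angle of the negative gradient. The result also holds for plain steepest descent, so momentum is not needed to reach the exponent $7/4$. Under an additional Polyak–Łojasiewicz inequality with known constant, the same rule has square-root dependence on the condition number, up to logarithms and an initial phase.

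**Keywords:** Unconstrained optimization, PRP method, steepest descent, sufficient descent, Chebyshev steplengths, worst-case complexity.

**AMS Subject Classification:** 90C30, 90C60, 65K05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$. We study methods for minimizing $f$ that have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$

The PRP method takes $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$. The only property of this formula that we use is

$$|\beta_k|\le\frac{\|g_k\|\,\|g_k-g_{k-1}\|}{\|g_{k-1}\|^2}.\tag{2}$$

It also holds for PRP$^+$ and for steepest descent, where $\beta_k=0$.

Powell [17] showed that PRP can fail on nonconvex functions. Grippo and Lucidi [8] and Dai [6] restored convergence through the line search, at the cost of evaluating gradients at trial points. Nosratipour and Amini [16] avoided these evaluations by backtracking from the steplength

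$$\frac{1-c}{L}\,\frac{\|g_k\|^2}{\|d_k\|^2},\tag{3}$$

where $c\in(0,1)$ and $L$ is a Lipschitz constant of $g$. They obtained

$$(c-2)\|g_k\|^2\le g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le(2-c)\|g_k\|.\tag{4}$$

Global convergence follows under several acceptance tests, among them the Armijo condition

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k.\tag{5}$$

In their experiments, $L$ is replaced by the estimate of Shi and Guo [18],

$$L_k=\max\Big\{L_0,\ \frac{\|g_k-g_{k-1}\|}{\|x_k-x_{k-1}\|}\Big\},\tag{6}$$

with a fixed floor $L_0>0$. The same secant quotient is used in [13].

How fast can a method of this kind be? With (3), order $\epsilon^{-2}$ iterations may be needed to reach $\|g_k\|<\epsilon$. This order is unavoidable if only the gradient is Lipschitz continuous [4].

If the Hessian is also Lipschitz continuous, the exponent drops to $7/4$. First-order methods attain it by combining momentum with negative curvature steps or restarts [3, 12, 14]. Zhou [23] proved that $7/4$ is optimal for deterministic first-order methods in high dimension, and [22] extends this to randomized methods. The guarantees for restarted nonlinear conjugate gradients in [5] do not improve on $\epsilon^{-2}$. See [7, 19] for the gap between theory and practice for such methods.

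Acceleration by steplengths alone has been studied mainly for convex functions. Chebyshev steplengths give the optimal rate on convex quadratics [21], and suitable orderings control their instability [1, 11]. On general smooth convex functions, the silver schedule gives a partial acceleration [2], whose exponent cannot be improved by any predetermined schedule [9, 20].

This paper shows that steplengths alone give the optimal exponent on nonconvex functions with Lipschitz gradient and Hessian. The main change is to replace the fixed floor $L_0$ in (6) by an explicit periodic sequence. For any $\beta_k$ satisfying (2), the resulting method keeps (4) and (5) at every iteration. It reaches $\|g_k\|<\epsilon$ within

$$O\big(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\log^6(1/\epsilon)\big)\qquad(\epsilon\to0)$$

gradient evaluations. Here $\Delta=f_0-\inf f$, $M$ is a Lipschitz constant of the Hessian, and the method is given $L$, $M$ and $\epsilon$. We know of no earlier bound with exponent below $2$ on this class for steepest descent with any steplength rule, or for PRP directions satisfying (4).

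Two ingredients are borrowed. The recursive ordering of Chebyshev steps is of the type introduced by Lebedev and Finogenov [11] and studied in [1]. Comparing a trajectory that moves little with a quadratic model follows [10, 12]. The new ingredients are these:

* The Chebyshev steps are raised to a power slightly below one. This makes them stable at every intermediate iterate, with only a logarithmic loss.
* The secant quotient limits each long step. An induction over the scales of curvature shows that this limit cannot stall the method, even when the Hessian is indefinite.

Section 2 gives the algorithm and its descent properties. Section 3 proves the complexity bounds, and Section 4 discusses their scope.

**Notation.** Norms are Euclidean, with the induced norm for matrices. We put $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For an integer $m\ge1$, $e(m)$ is the largest power of two that divides $m$.

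## 2. New algorithm

The following assumptions are in force throughout, with $L,M>0$.

**(H1)** $f$ is twice differentiable and $f^*=\inf f>-\infty$. We put $\Delta=f_0-f^*$.

**(H2)** $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**(H3)** $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y\in\mathbb R^n$.

Fix an integer $J\ge2$ and put $q=1-1/J$. Define

$$\phi_0=0,\qquad \phi_{2m}=\frac{\phi_m}2,\qquad \phi_{2m+1}=\frac{\pi-\phi_m}2,$$

and, for $m\ge1$,

$$w_m=\frac1{\sin^2\phi_m},\qquad a_m=w_m^{\,q}.\tag{7}$$

We arrange these numbers as follows.

* A *sweep of order $i$* is the list $a_1,\dots,a_{2^i-1}$.
* *Stage $i$* consists of $J^2$ sweeps of order $i$.
* A *period* consists of stages $1,2,\dots,J$, in this order.

Let $b_0,b_1,b_2,\dots$ be the sequence obtained by repeating the period forever.

**Algorithm 1: PRP method with a periodic floor**

**Input:** $x_0$, the constants $L$ and $M$, numbers $c,\delta\in(0,1)$, and an integer $J\ge2$.

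Set $\theta=\frac1{32}\min\{1-c,1-\delta\}$ and $\tau=16^{-J}$. For $k=0,1,2,\dots$:

1. Compute $g_k$, and stop if $g_k=0$.
2. Compute $d_k$ by (1), using the PRP parameter or any other $\beta_k$ satisfying (2).
3. If $k=3t$ or $k=3t+1$, take the *short step* $\alpha_k=\theta\tau/L$.
4. If $k=3t+2$, take the *main step* $\alpha_k=\theta/L_k$, where
$$L_k=\max\Big\{\frac{16L}{b_t},\ \frac{\|y_{k-1}\|}{\|s_{k-1}\|},\ \sqrt{M\|g_k\|}\Big\}.\tag{8}$$
5. Set $x_{k+1}=x_k+\alpha_kd_k$.

Iterations $3t,3t+1,3t+2$ form *cycle $t$*. We also use the words sweep, stage and period for the corresponding groups of cycles. A *round* consists of $J$ consecutive periods, so it has at most $6J^32^J$ iterations. We assume $g_0\ne0$.

**Lemma 2.1.** *For $m\ge1$,*

$$\phi_m\le\frac{\pi}{2e(m)},\qquad 1\le a_m\le w_m\le2e(m)^2.\tag{9}$$

*For $1\le i\le J$,*

$$\max_{m<2^i}a_m\le\frac{4^i}2,\qquad \sum_{m=1}^{2^i-1}a_m\le4^i,\qquad a_{2^{i-1}}\ge\frac{4^i}{40}.\tag{10}$$

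*Proof.* All angles lie in $[0,\pi/2]$, and those with odd index lie in $[\pi/4,\pi/2]$. Hence $e(m)\phi_m\in[\pi/4,\pi/2]$. Concavity of the sine gives $\sin\phi_m\ge\sin(\pi/4)/e(m)$, which proves (9).

The first two bounds in (10) follow, because exactly $2^{i-1-l}$ indices $m<2^i$ have $e(m)=2^l$. For $m=2^{i-1}$ we have $\phi_m=\pi/2^i$. Thus $w_m\ge4^i/\pi^2$, while $w_m^{1/J}\le4$. This gives the last bound. □

**Lemma 2.2.** *For every $k$ and every $u\in[0,1]$,*

$$\|d_k+g_k\|\le6\theta\|g_k\|,\qquad \|g(x_k+us_k)-g_k\|\le3\theta\|g_k\|.\tag{11}$$

*In particular, no $g_k$ vanishes. Moreover, for $k=3t+1$ and $k=3t+2$,*

$$\|d_k+g_{3t}\|\le\frac\tau2\|g_{3t}\|,\qquad \Big\|\frac{s_k}{\|s_k\|}+\frac{g_{3t}}{\|g_{3t}\|}\Big\|\le\tau.\tag{12}$$

*Proof.* We use induction on $k$. The first inequality in (11) is trivial for $k=0$. If it holds at $k$, then $\|d_k\|\le1.2\|g_k\|$, and (2) gives

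$$\|d_{k+1}+g_{k+1}\|\le2\,\frac{\|y_k\|}{\|g_k\|}\,\|g_{k+1}\|.\tag{13}$$

So it suffices to derive the second inequality in (11) at $k$.

For a short step, (H2) and (13) give

$$\|g(x_k+us_k)-g_k\|\le2\theta\tau\|g_k\|,\qquad \|d_{k+1}+g_{k+1}\|\le4\theta\tau\|g_{k+1}\|.$$

Apply this to both short steps of cycle $t$. We obtain $\|d_k+g_{3t}\|\le9\theta\tau\|g_{3t}\|$ for $k=3t+1,3t+2$. This proves (12), since $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ for nonzero vectors $a,b$.

Now let $k=3t+2$. We claim that $\|\nabla^2f(x_k)s_k\|\le2L_k\|s_k\|$. If $M\|g_k\|>L^2$, then $L_k\ge L$ and the claim is clear. Otherwise,

$$\tfrac M2\|s_{k-1}\|\le \frac{M\theta\tau\|g_k\|}{L}\le L\tau.$$

Then (H3) and (12) give

$$\frac{\|\nabla^2f(x_k)s_k\|}{\|s_k\|}\le\frac{\|y_{k-1}\|}{\|s_{k-1}\|}+\frac M2\|s_{k-1}\|+2L\tau\le L_k+3L\tau\le2L_k,$$

because $L_k\ge16L\,4^{-J}$. This proves the claim. Since $\|s_k\|\le1.2\theta\|g_k\|/L_k$ and $L_k^2\ge M\|g_k\|$, we conclude that

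$$\|g(x_k+us_k)-g_k\|\le2L_k\|s_k\|+\tfrac M2\|s_k\|^2\le(2.4\theta+0.72\theta^2)\|g_k\|\le3\theta\|g_k\|.\qquad\square$$

**Lemma 2.3.** *Every iteration satisfies (4), (5) and*

$$f_k-f_{k+1}\ge\tfrac12\|g_k\|\,\|s_k\|.\tag{14}$$

*Every main step satisfies*

$$f_k-f_{k+1}\ge\frac\theta{64}\min\Big\{\frac{\|g_k\|^{3/2}}{\sqrt M},\frac{\|g_k\|^2}L\Big\}.\tag{15}$$

*Furthermore, $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* The bounds (4) follow from (11) and $6\theta\le1-c$. Also by (11),

$$-g_k^Ts_k\ge\frac{1-6\theta}{1+6\theta}\|g_k\|\|s_k\|\ge\frac23\|g_k\|\|s_k\|.$$

Integrating the gradient along the step gives

$$f_{k+1}-f_k\le g_k^Ts_k+3\theta\|g_k\|\|s_k\|\le(1-4.5\theta)\,g_k^Ts_k.$$

This implies (5) and (14). At a main step, $\|s_k\|\ge\theta\|g_k\|/(2L_k)$ and $L_k\le\max\{16L,\sqrt{M\|g_k\|}\}$, which gives (15). By (H1), $g_{3t+2}\to0$, and (11) extends this to the whole sequence. □

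## 3. Convergence analysis

We first study the steplengths on quadratic functions. For $0\le j<m$, put

$$p_{j,m}(\lambda)=\prod_{j<l<m}(1-a_l\lambda).$$

For $\lambda\in(0,1]$, write $z=\lambda^{1/q}=\sin^2v$ with $v\in(0,\pi/2]$. Then $a_l\lambda=(w_lz)^q$. We have $x\le x^q\le1$ for $x\in[0,1]$, and $0\le x^q-1\le q(x-1)$ for $x\ge1$. Therefore

$$|1-a_l\lambda|\le|1-w_lz|,\qquad\text{and}\qquad |1-a_l\lambda|\le q\,|1-w_lz|\quad\text{if }\phi_l\le v.\tag{16}$$

The recursion for the angles gives $w_{2m}+w_{2m+1}=w_{2m}w_{2m+1}=4w_m$. Hence

$$(1-w_{2m}z)(1-w_{2m+1}z)=1-w_m\sin^2(2v).$$

By induction, for every power of two $B$ and every $m\ge1$,

$$\prod_{l=Bm}^{Bm+B-1}(1-w_lz)=1-w_m\sin^2(Bv).\tag{17}$$

If $m$ is odd, then $w_m\le2$, so this product has modulus at most one.

**Lemma 3.1.** *For $i\ge1$, $0\le j<2^i$ and $\lambda\in[0,1]$,*

$$|p_{j,2^i}(\lambda)|\le1,\qquad |p_{0,2^i}(\lambda)|\le\frac1{1+4^{i-1}\lambda^{1/q}}.$$

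*Proof.* The case $\lambda=0$ is trivial. Starting from $l=j+1$, split the indices below $2^i$ into successive blocks $[l,l+e(l))$. Each is a block of the form (17) with odd $m$. Together with (16), this proves the first bound.

For $j=0$ the blocks are $[2^l,2^{l+1})$, so $|p_{0,2^i}(\lambda)|\le F_i$, where $F_i=\prod_{l=0}^{i-1}\cos^2(2^lv)$. Since $\sin^2(2^{i-1}v)=4^{i-1}zF_{i-1}$ and $F_{i-1}\le1$,

$$F_i=F_{i-1}(1-4^{i-1}zF_{i-1})\le\frac{F_{i-1}}{1+4^{i-1}zF_{i-1}}\le\frac1{1+4^{i-1}z}.\qquad\square$$

The next lemma controls errors at every position inside a sweep. It is the reason for taking $q<1$.

**Lemma 3.2.** *Put $W_{j,m}=\max_{0\le\lambda\le1}(1+a_m\lambda)|p_{j,m}(\lambda)|$. There is an absolute constant $C_0$ such that, for $1\le i\le J$ and $1\le m<2^i$,*

$$W_{0,m}\le C_0J^3,\qquad \sum_{j=1}^{m-1}a_jW_{j,m}\le C_0J^44^i.\tag{18}$$

*Proof.* Fix $0\le j<m$ and put $N=m-j$. Let $E$ be the largest value of $e(l)$ for $j<l\le m$. It is attained at a unique index $m_0$, and $m-m_0<E$. We first show that

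$$W_{j,m}\le C_1J^3\Big(1+\frac{E^2}{N^2}\Big)\tag{19}$$

with an absolute constant $C_1$.

Let $\lambda\in(0,1]$. As in Lemma 3.1, the indices $j<l<m_0$ split into blocks whose products (17) have modulus at most one.

For the remaining indices, write $m-m_0=B_1+\dots+B_s$ in binary, with $E=B_0>B_1>\dots>B_s$. Put $m_l=m_0+B_1+\dots+B_l$, so that $e(m_l)=B_l$. By (9) and (17), the product of the factors $1-w_{l'}z$ over $l'\in[m_{l-1},m_l)$ has modulus at most

$$\max\Big\{1,\ 2\,\frac{B_{l-1}^2}{B_l^2}\min\{1,B_l^2z\}\Big\}.$$

Let $\psi(B)=\max\{1,2B^2z\}$. The last expression is at most $\psi(B_{l-1})/\psi(B_l)$ if $2B_l^2z\le1$, and at most twice this ratio otherwise.

The numbers $B_l$ in the second case are distinct powers of two between $(2z)^{-1/2}$ and $N$. So the extra factors of two multiply to at most $\max\{1,2N\sqrt{2z}\}\le1+3Nv$. Also $1+a_m\lambda\le2\psi(B_s)$. The ratios telescope, and we get

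$$(1+a_m\lambda)\prod_{j<l<m}|1-w_lz|\le2(1+3Nv)(1+2E^2v^2).\tag{20}$$

Now let $B$ be the smallest power of two with $B\ge\pi/(2v)$, so that $B<\pi/v$. By (9), $\phi_l\le v$ whenever $B$ divides $l$. At least $Nv/\pi-1$ such indices lie strictly between $j$ and $m$. By (16), passing from $1-w_lz$ to $1-a_l\lambda$ therefore contributes a factor of at most

$$q^{Nv/\pi-1}\le2\exp\Big(-\frac{Nv}{\pi J}\Big).$$

With $x=Nv$, we obtain

$$(1+a_m\lambda)|p_{j,m}(\lambda)|\le4(1+3x)\Big(1+2x^2\frac{E^2}{N^2}\Big)\exp\Big(-\frac{x}{\pi J}\Big).$$

Maximizing over $x\ge0$ proves (19).

For $j=0$ we have $E\le N$, which gives the first bound in (18). By (10), the indices $j\ge1$ with $E\le N$ contribute at most $2C_1J^34^i$ to the sum.

Group the other indices by the value of $E$. Within a group, $m_0$ is fixed, since it is the largest multiple of $E$ not exceeding $m$. Also $0<m_0-j\le N<E$, so $e(j)=e(m_0-j)$. The sum over the group therefore satisfies

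$$\sum_j a_j\frac{E^2}{N^2}\le2E^2\sum_{l=1}^{E-1}\frac{e(l)^2}{l^2}\le2E^2J\sum_{l\text{ odd}}\frac1{l^2}\le4JE^2.$$

Summing over the powers of two $E<2^i$ and using (19) completes the proof. □

We now bound the decrease achieved in one round.

**Lemma 3.3.** *There is $\eta>0$, depending only on $\theta$, with the following property. If $\|g_k\|\ge\omega>0$ at all iterates of a round, including both endpoints, then $f$ decreases during that round by at least*

$$\frac{\eta}{J^3}\min\Big\{\frac{\omega^{3/2}}{\sqrt M},\ \frac{4^J\omega^2}{L}\Big\}.\tag{21}$$

*Proof.* For $J$ below any fixed bound $J_0$, the assertion follows from (15) with $\eta=\theta4^{-J_0}/64$. So we may assume that $J$ is sufficiently large in terms of $\theta$. Constants in $O(\cdot)$ depend only on $\theta$. Put

$$r=\frac1{J^3}\min\Big\{\sqrt{\frac\omega M},\ \frac{4^J\omega}L\Big\}.$$

By (14), it suffices to show that the steps of the round have total length greater than $r$. Suppose that their total length is at most $r$.

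*Step 1: a perturbed linear recursion.* The third entry in (8) never attains the maximum during the round, since that would give $\|s_k\|\ge\frac\theta2\sqrt{\omega/M}>r$. Hence $L_k\le16L$ at every main step.

Let $H$ be the Hessian at the first iterate of the round. Define

$$h=\frac\theta{16L},\qquad A=hH,\qquad u_t=g_{3t},\qquad \gamma_t=\frac{\alpha_{3t+2}}h,\qquad \ell_t=h\gamma_t\|u_t\|.$$

Then $\|A\|\le\theta/16$ and $1\le\gamma_t\le b_t$. By (12), $\ell_t\le2\|s_{3t+2}\|$. Consequently,

$$\sum_t\ell_t\le2r,\qquad \|u_t\|=O(r/h)=O(4^J\omega),\tag{22}$$

where (11) covers the final endpoint.

Put $\zeta=Mr+L\tau$, and note that $\zeta r\le2\omega/J^6$. By (H3), $\|y_k-Hs_k\|\le Mr\|s_k\|$ throughout the round. The short steps of cycle $t$ have length $O(\tau\ell_t)$, and (12) gives $\|s_{3t+2}+h\gamma_tu_t\|\le\tau\ell_t$. Therefore

$$u_{t+1}=(I-\gamma_tA)u_t+\xi_t,\qquad \|\xi_t\|=O(\zeta\ell_t),\qquad \sum_t\|\xi_t\|=O(\omega/J^6).\tag{23}$$

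*Step 2: shortened steps.* Call cycle $t$ *cut* if $\gamma_t<b_t$. In a cut cycle, $L_{3t+2}$ equals the secant quotient in (8). By (12), this quotient is at most $\|Hu_t\|/\|u_t\|+\zeta$. Multiplying by $\ell_t$ gives $\theta\|u_t\|\le\gamma_t\|Au_t\|+\zeta\ell_t$. Since $\zeta\ell_t=O(\omega/J^6)$,

$$\gamma_t\|Au_t\|\ge\frac\theta2\|u_t\|\qquad\text{in every cut cycle.}\tag{24}$$

*Step 3: induction over the stages.* We prove the following statement for $i=1,\dots,J$.

> $(S_i)$ In each of the first $J+1-i$ periods of the round, stage $i$ has no cut cycle.

In stage 1 we have $b_t=1$ and $\|A\|\le\theta/16$, so (24) is impossible. This proves $(S_1)$.

Let $i\ge2$ and assume $(S_{i-1})$. The first period then contains a cycle with $\gamma_t=a_{2^{i-2}}$. By (10) and (22), $4^ih\omega=O(r)$, and hence

$$4^ih\zeta=O(J^{-6}).\tag{25}$$

Put $\nu=\theta4^{-i-1}$. Let $P^-$, $P^0$ and $P^+$ be the spectral projectors of $A$ for the eigenvalues in $(-\infty,-\nu)$, $[-\nu,\nu]$ and $(\nu,\infty)$.

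*Negative eigenvalues.* By (23),

$$\|P^-u_t\|\le\frac{\|P^-u_{t+1}\|}{1+\gamma_t\nu}+\|\xi_t\|.$$

Iterate this inequality up to the end of stage $i-1$ in period $J+2-i$. That stage is uncut, so by (10) its denominators multiply to at least $(1+\theta/640)^{J^2}$. In view of (22) and (23),

$$\|P^-u_t\|=O(\omega/J^6)\tag{26}$$

at all times up to and including the end of period $J+1-i$.

*Positive eigenvalues.* Suppose that stage $i$ has a cut cycle in one of the first $J+1-i$ periods. Consider the first cut cycle of that stage, and let it occupy position $m_*$ of its sweep. Relabel the cycles of this sweep as $1,2,\dots$, so that $\gamma_j=a_j$ for $j<m_*$.

From the start of the preceding stage $i-1$ to the start of this sweep, all sweeps are complete and uncut. By Lemma 3.1, none of the errors $P^+\xi_t$ from that interval has been amplified at its end. By the same lemma, each of the $J^2$ sweeps of order $i-1$ contracts the range of $P^+$ by a factor of at most

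$$\frac1{1+4^{i-2}\nu^{1/q}}\le\frac1{1+(\theta/64)^2}.$$

Here we used $\nu^{1/(J-1)}\ge\theta/64$. It follows from (22) and (23) that $\|P^+u_1\|=O(\omega/J^6)$.

Let $U=\max_{1\le m\le m_*}\|u_m\|$, so that $U\ge\omega$. For $m\le m_*$,

$$P^+u_m=p_{0,m}(A)P^+u_1+\sum_{j=1}^{m-1}p_{j,m}(A)P^+\xi_j,$$

and $\|\xi_j\|=O(\zeta ha_jU)$. Lemma 3.2 and (25) give

$$\|(I+a_mA)P^+u_m\|=O\big(J^{-3}\omega+J^44^ih\zeta U\big)=O(U/J^2).\tag{27}$$

The left side bounds both $\|P^+u_m\|$ and $a_m\|AP^+u_m\|$.

*Small eigenvalues.* By (10) and (23), for $m\le m_*$,

$$\|P^0(u_m-u_{m_*})\|\le4^i\nu U+O(\omega/J^6)=\frac\theta4U+O(\omega/J^6).$$

Together with (26) and (27), this yields $U\le\|u_{m_*}\|+\frac\theta4U+O(U/J^2)$. Hence $U\le2\|u_{m_*}\|$.

We now estimate the three components of $\gamma_{m_*}Au_{m_*}$.

* The $P^+$ component has norm $O(U/J^2)$, by (27).
* The $P^0$ component has norm at most $a_{m_*}\nu\|u_{m_*}\|\le\frac\theta8\|u_{m_*}\|$, by (10).
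* The $P^-$ component equals $P^-(u_{m_*}-u_{m_*+1}+\xi_{m_*})$. Its norm is $O(\omega/J^6)$, by (23) and (26).

Thus

$$\gamma_{m_*}\|Au_{m_*}\|\le\Big(\frac\theta8+O(J^{-2})\Big)\|u_{m_*}\|.$$

For large $J$ this contradicts (24), so $(S_i)$ holds. None of the constants in this argument depends on $i$.

*Step 4: conclusion.* By $(S_J)$, the first period contains a cycle with $\gamma_t=a_{2^{J-1}}$. For this cycle and large $J$,

$$\ell_t\ge\frac{\theta}{640}\cdot\frac{4^J\omega}{L}>2r.$$

This contradicts (22). □

**Theorem 3.1.** *Suppose that (H1)–(H3) hold and $0<\epsilon\le L^2/M$. Put*

$$K=\Big(\frac{L^2}{M\epsilon}\Big)^{1/4},\qquad J=2+\lceil\log_2K\rceil.$$

*Run Algorithm 1 with any parameters $\beta_k$ satisfying (2), for example the PRP parameters or $\beta_k=0$. Then every iteration satisfies (4) and (5), $\|g_k\|\to0$, and $\|g_k\|<\epsilon$ for some*

$$k\le C\,J^6\big(K+\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\big).\tag{28}$$

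*The constant $C$ depends only on $c$ and $\delta$.*

*Proof.* The first assertions are in Lemma 2.3. Since $4^J\ge K^2$, we have $4^J\epsilon^2/L\ge\epsilon^{3/2}/\sqrt M$. By Lemma 3.3, a round in which all gradient norms are at least $\epsilon$ decreases $f$ by at least $\eta J^{-3}\epsilon^{3/2}/\sqrt M$.

An iterate with $\|g_k\|<\epsilon$ therefore occurs within the first

$$1+\eta^{-1}J^3\Delta\sqrt M\,\epsilon^{-3/2}$$

rounds. Each round has at most $6J^32^J\le48J^3K$ iterations. Multiplying these two bounds gives (28). □

The same lemma gives an accelerated linear rate, again without convexity.

**Theorem 3.2.** *Suppose that (H1)–(H3) hold and that, for some $\mu\in(0,L]$,*

$$\|g(x)\|^2\ge2\mu\,(f(x)-f^*)\qquad\text{whenever }f(x)\le f_0.$$

*Put $\kappa=L/\mu$ and run Algorithm 1 with $J=2+\lceil\log_4\kappa\rceil$. Then, for every integer $m\ge1$, we have $f_k-f^*\le2^{-m}\Delta$ for all*

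$$k\ge C\sqrt\kappa\,J^6\Big(m+\Big(\frac{M^2\Delta}{\mu^3}\Big)^{1/4}\Big).\tag{29}$$

*The constant $C$ depends only on $c$ and $\delta$.*

*Proof.* Suppose that the gap $f-f^*$ is at most $D$ at the start of a round and exceeds $D/2$ at its end. By monotonicity, Lemma 3.3 applies with $\omega=\sqrt{\mu D}$. Since $4^J\ge\kappa$, the decrease in this round is at least

$$\eta J^{-3}D\,\min\Big\{\Big(\frac{\mu^3}{M^2D}\Big)^{1/4},\,1\Big\}.$$

So the gap passes from at most $D$ to at most $D/2$ within

$$1+\eta^{-1}J^3\big(1+(M^2D/\mu^3)^{1/4}\big)$$

rounds. Sum this over $D=2^{-j}\Delta$, $0\le j<m$. Each round has at most $48J^3\sqrt\kappa$ iterations, which gives (29). □

## 4. Discussion

**Optimality.** For small $\epsilon$ and sufficiently high dimension, every first-order method needs $\Omega(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$ evaluations in the worst case under (H1)–(H3) [22, 23]. Thus (28) is optimal up to the factor $J^6$. On this class, monotonicity, the Armijo condition and an arbitrarily narrow cone of directions together cost at most logarithmic factors. Assumption (H3) cannot be dropped, by [4].

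**Comparison with the rule (3).** Under (3) and (4), each step has length at most $(1-c)\|g_k\|/(cL)$. Take a function of one variable that has slope $-2\epsilon$ on an interval of length $\Delta/(4\epsilon)$ and then levels off smoothly. For small $\epsilon$, it can be chosen to satisfy (H1)–(H3) with initial gap at most $\Delta$. Crossing the interval takes $\Omega(L\Delta\epsilon^{-2})$ iterations. So the improvement in Theorem 3.1 does not come from (H3) alone.

**The role of the PRP term.** Algorithm 1 never alters the PRP formula. However, the two short steps make the PRP term very small before each main step, so they act as an approximate restart. They also make the secant quotient measure curvature along the coming direction. The acceleration comes entirely from the steplengths, and the theorems do not claim that PRP is faster than steepest descent under the same rule.

**Relation to second-order methods.** When $4^J\ge L/\sqrt{M\omega}$, the decrease (21) has, up to logarithms, the order $\omega^{3/2}/\sqrt M$ of a cubically regularized Newton step. The two-phase count in Theorem 3.2 parallels the analysis of that method by Nesterov and Polyak [15].

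**Limitations.** The method needs $L$ and $M$, and $J$ is chosen from $\epsilon$ or $\mu$. The analysis assumes exact gradients and exact arithmetic, which matters because the short steps are very small. The constants and the power of the logarithm have not been optimized. We report no numerical experiments and make no claim about practical efficiency. The momentum methods of [12, 14] avoid the logarithmic factor, and we do not know whether steplengths alone can do so.

## 5. Conclusion

A periodic floor in the secant estimate of the Lipschitz constant, together with two short steps per cycle, accelerates the descent PRP method. Sufficient descent, the Armijo condition and the cost of one gradient per iteration are all retained. For functions that are bounded below and have Lipschitz gradient and Hessian with known constants, the complexity exponent falls from $2$ to the optimal value $7/4$, up to logarithmic factors. The same conclusion holds for steepest descent.
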